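# A short proof of the redundancy criterion for incremental projection learning, with the noise condition it requires

Claude

*Autonomous unpublished manuscript*

## Abstract

Sugiyama and Ogawa stated that an additional training example can be discarded, without affecting any future result of projection learning, if a certain function $\xi$ vanishes. Their argument relies on recursions for generalized inverses and an induction over later examples. In this paper, the criterion is derived from the definition of projection learning by one change of variable and the Pythagorean theorem. First, we prove it for arbitrary later noise when their scalar $\alpha$ is zero, and for later noise uncorrelated with the residual noise of the example when $\alpha>0$. A restriction in the latter case is unavoidable: we give a counterexample to the unrestricted statement and the exact condition under which its conclusion holds. Second, the same method proves their theorem on bias and variance for zero-mean noise. Finally, their simple update formula for positive definite diagonal noise correlation is verified directly.

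## Nomenclature

| Symbol | Meaning |
|---|---|
| $H$, $K$ | Hilbert space of functions and its reproducing kernel |
| $\langle\cdot,\cdot\rangle$ | inner product in $H$ or $\mathbb C^m$, linear in the first argument |
| $E$ | expectation over noise |
| $A^*$, $A^\dagger$ | adjoint and Moore–Penrose inverse of $A$ |
| $\mathcal R(A)$, $\mathcal N(A)$ | range and null space of $A$ |
| $f$, $f_m$ | target function and result learned from $m$ examples |
| $y^{(m)}$, $n^{(m)}$ | vectors of the first $m$ outputs and noises |
| $\psi_i$ | sampling function $K(\cdot,x_i)$ |
| $A_m$, $X_m$ | sampling operator and projection learning operator |
| $P_m$ | orthogonal projection onto $\mathcal R(A_m^*)$ |
| $\mathcal E_m$, $e_m$ | set of admissible noise components and its shortest element |
| $Q_m$ | noise correlation matrix |
| $\xi$, $z$ | residual sampling function and residual noise of example $m+1$ |

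## 1 Introduction

An incremental learner needs to know which training examples it may safely forget. Sugiyama and Ogawa (2001a) devised incremental projection learning (IPL), which reproduces batch projection learning (Ogawa, 1987) one example at a time. Sugiyama and Ogawa (2001b) then observed that an example which leaves the present result unchanged may still affect later results. Their main result, Theorem 1 of that paper, asserts that this cannot happen if a function $\xi$ associated with the example vanishes.

Their proof divides according to a non-negative scalar $\alpha$. For $\alpha=0$, it runs an induction over the later examples, using two block formulas for a Moore–Penrose inverse. For $\alpha>0$, it uses a recursion for the learning operator. Both parts depend on lemmas of Sugiyama and Ogawa (2001a).

Closely related questions have been studied in statistics, where projection learning corresponds to best linear unbiased estimation. An unbiased estimator is best exactly when it is uncorrelated with the unbiased estimators of zero (Lehmann & Scheffé, 1950; Rao, 1973). Jammalamadaka and Sengupta (1999, 2007) used this principle to obtain updates in possibly singular linear models. Their approach is the closest to ours, and Lemma 2 below is a version of it. Baksalary and Kala (1981) characterized the linear reductions of data that preserve the best estimator. Breusch et al. (1999) characterized redundant moment conditions in terms of asymptotic efficiency, and also considered three or more sets of conditions. When the noise correlation matrix is invertible, $\xi=0$ is a linear-model form of their redundancy condition.

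We claim no novelty for these principles. What connects them to the criterion is the observation that $\xi$ is one component of an ordinary least squares residual, whose squared norm is $\alpha$. The resulting proof uses no induction, no formula for the learning operator, and no update of a generalized inverse. It allows singular noise correlation and infinite-dimensional $H$, and it assumes none of the results cited above.

In this paper, we first prove the redundancy criterion in this way and correct its statement. If later noise may be correlated arbitrarily with earlier noise, the printed statement is false for $\alpha>0$. We therefore prove a necessary and sufficient condition, which covers every case in which the printed conclusion is true. Second, we obtain Theorem 2 of Sugiyama and Ogawa (2001b), on bias and variance under zero-mean noise, by the same method. Finally, we verify their Theorem 3, the update formula for positive definite diagonal noise correlation. These last two theorems need no correction.

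## 2 Formulation of the learning problem

This section fixes the model and restates projection learning as a minimum norm problem.

### 2.1 Learning as an inverse problem

Let $H$ be a complex Hilbert space of functions with reproducing kernel $K$. A target $f\in H$ is observed at fixed inputs $x_i$ through training examples $(x_i,y_i)$, where

$$y_i=f(x_i)+n_i .\tag{1}$$

The noises have finite second moments. Their means need not vanish, except in Section 4. We call random variables $u$ and $v$ *uncorrelated* if $E(\bar uv)=0$.

With $\psi_i=K(\cdot,x_i)$, we have $g(x_i)=\langle g,\psi_i\rangle$ for $g\in H$. The sampling operator and its adjoint are

$$A_mg=(g(x_i))_{i=1}^m,\qquad A_m^*c=\sum_{i=1}^m c_i\psi_i .\tag{2}$$

Thus $y^{(m)}=A_mf+n^{(m)}$. Let $P_m$ be the orthogonal projection onto $\mathcal R(A_m^*)$.

### 2.2 Projection learning as a minimum norm problem

**Definition 1 (Projection learning)** (Ogawa, 1987) A linear operator $X:\mathbb C^m\to H$ is *admissible* if

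$$XA_m=P_m .\tag{3}$$

A *projection learning operator* $X_m$ is an admissible operator minimizing $E\|Xn^{(m)}\|^2$. The *learning result* is $f_m=X_my^{(m)}$.

This is the result that IPL computes. By its definition, it does not depend on the order of the examples.

Give the square-integrable $H$-valued random variables the inner product $E\langle\cdot,\cdot\rangle$. Definition 1 then asks for a shortest element of the affine space

$$\mathcal E_m=\{Xn^{(m)} : XA_m=P_m\}.\tag{4}$$

One exists, because $A_m^\dagger$ is admissible and replacing $X$ by $P_mX$ reduces the minimization to finite dimensions. We use the familiar consequence of the Pythagorean theorem:

> **(P)** A point $e$ of an affine space $\mathcal E$ is shortest if and only if it is orthogonal to $\mathcal E-e$. There is at most one such point.

Writing $e_m$ for the shortest element of $\mathcal E_m$, we have

$$f_m=P_mf+e_m .\tag{5}$$

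We call $e_m$ the *noise component*.

Equality of learning results is understood almost surely. Nothing is lost by this convention. Let $Q_m$ be the matrix with entries $E(n_i\bar n_j)$. If two admissible operators have the same noise component, their difference $D$ satisfies $DA_m=0$ and $DQ_m=0$. They therefore agree at every vector of $\mathcal R(A_m)+\mathcal R(Q_m)$. This subspace contains $y^{(m)}$ with probability one, and Definition 1 does not determine $X_m$ outside it.

Now consider an additional example $(x_{m+1},y_{m+1})$. We use the quantities of Sugiyama and Ogawa (2001b), dropping the subscript $m+1$:

$$q=E(\bar n_{m+1}n^{(m)}),\qquad \sigma=E|n_{m+1}|^2,\tag{6}$$

$$U_m=A_mA_m^*+Q_m,\qquad s=A_m\psi_{m+1}+q,\qquad t=U_m^\dagger s,\tag{7}$$

$$\xi=\psi_{m+1}-A_m^*t,\qquad \alpha=\|\psi_{m+1}\|^2+\sigma-\langle t,s\rangle .\tag{8}$$

To these we add the *residual noise*

$$z=n_{m+1}-\langle n^{(m)},t\rangle .\tag{9}$$

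## 3 Redundancy of additional training examples

In this section, an example first shows why later noise must enter the criterion. The criterion is then stated in its exact form.

### 3.1 An effective training example with $\xi=0$

Once $y^{(m)}$ is known, observing $y_{m+1}$ is equivalent to observing

$$y_{m+1}-\langle y^{(m)},t\rangle=\langle f,\xi\rangle+z .$$

If $\xi=0$, this is pure noise. It can be useful only for cancelling noise in other examples, and that may happen with later ones.

Let $H$ consist of the constant functions, with $K\equiv1$. Take independent standard normal variables $\varepsilon_1,\varepsilon_2,\varepsilon_3$, and put

$$n_1=\varepsilon_1,\qquad n_2=\varepsilon_1+\varepsilon_2,\qquad n_3=\varepsilon_2+\varepsilon_3 .$$

The matrix $Q_3$ is positive definite. For $m=1$ we have $U_1=s=2$ and $t=1$. Hence the second example has $\xi=0$, $\alpha=1$, and $z=\varepsilon_2$.

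Here the admissible operators are weighted sums whose weights add up to one. By (P), such a sum is optimal exactly when its noise is uncorrelated with all differences $n_i-n_j$ among the examples used. The results without and with the second example are therefore

$$\frac{2y_1+y_3}{3}=f+\frac{2\varepsilon_1+\varepsilon_2+\varepsilon_3}{3},\qquad y_1+\frac{y_3-y_2}{2}=f+\frac{\varepsilon_1+\varepsilon_3}{2}.$$

They differ almost surely, and their variances are $2/3$ and $1/2$. So the second example is effective although $\xi=0$.

This contradicts Theorem 1 of Sugiyama and Ogawa (2001b) when later noise is unrestricted. For $\alpha>0$, their eq.(58) shows that the present result is unchanged, but their proof does not examine later results.

### 3.2 The redundancy criterion

**Definition 2** A *continuation* is a finite, possibly empty, list of examples of the form (1) following $(x_{m+1},y_{m+1})$. The example $(x_{m+1},y_{m+1})$ is *redundant for the continuation* if including it does not change the result learned from the first $m$ examples and the continuation.

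Redundancy in the sense of Sugiyama and Ogawa (2001b) means redundancy for every continuation.

**Theorem 1 (Redundancy criterion)** *Suppose $\xi=0$. Given any continuation, let $e$ be the noise component of the result learned from the first $m$ examples and the continuation. Then $(x_{m+1},y_{m+1})$ is redundant for this continuation if and only if*

$$E(\bar z\,e)=0 .\tag{10}$$

*In particular, it is redundant*

*(a) for every continuation, if $\alpha=0$;*

*(b) for every continuation whose noises are uncorrelated with $z$, whatever the value of $\alpha$.*

The proof is in Appendix A. Case (b) applies whenever the later noises are uncorrelated with $n_1,\dots,n_{m+1}$, with any correlation within each of the two groups. If the original theorem is read with that tacit assumption, (b) contains all of it. If it is read without restriction, the next result shows that it holds only in case (a) and in one degenerate situation.

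**Corollary 1** *Suppose $\xi=0$ and $\alpha>0$, and allow continuations with arbitrarily correlated noise. Then $(x_{m+1},y_{m+1})$ is redundant for every continuation if and only if $P_m=I$ and $e_m=0$, that is, the first $m$ examples already recover every target without error.*

## 4 Changes in bias and variance

We turn to examples with $\xi\ne0$, and assume in this section that the noise has mean zero. By eq.(5), the bias $\|Ef_m-f\|^2$ equals $\|P_mf-f\|^2$, and the variance $E\|f_m-Ef_m\|^2$ equals $E\|e_m\|^2$. Adding an example changes them by

$$J_b=\|P_{m+1}f-f\|^2-\|P_mf-f\|^2,\qquad J_v=E\|e_{m+1}\|^2-E\|e_m\|^2 .\tag{11}$$

**Theorem 2** (Sugiyama & Ogawa, 2001b) *Suppose the noise has mean zero and $\xi\neq0$.*

*(a) If $\psi_{m+1}\notin\mathcal R(A_m^*)$, then $J_b\le0$ and $J_v\ge0$.*

*(b) If $\psi_{m+1}\in\mathcal R(A_m^*)$, then $J_b=0$ and $J_v<0$.*

The proof, in Appendix B, compares the two minimum norm problems without solving either.

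## 5 Update formula for diagonal noise correlation

Suppose now that $Q_{m+1}=\operatorname{diag}(\sigma_1,\dots,\sigma_{m+1})$ with all $\sigma_i>0$, so that $\sigma=\sigma_{m+1}$. Put

$$V'_m=A_m^*Q_m^{-1}A_m,\qquad \tilde\psi=(I-P_m)\psi_{m+1}.\tag{12}$$

**Theorem 3** (Sugiyama & Ogawa, 2001b) *If $Q_{m+1}$ is diagonal and positive definite, then*

$$f_{m+1}=f_m+\bigl(y_{m+1}-f_m(x_{m+1})\bigr)\zeta,\tag{13}$$

*where*

$$\zeta=\begin{cases}\dfrac{\tilde\psi}{\tilde\psi(x_{m+1})}&\text{if }\psi_{m+1}\notin\mathcal R(A_m^*),\\[3mm]\dfrac{V_m'^{\dagger}\psi_{m+1}}{\sigma+\langle V_m'^{\dagger}\psi_{m+1},\psi_{m+1}\rangle}&\text{if }\psi_{m+1}\in\mathcal R(A_m^*).\end{cases}\tag{14}$$

Appendix C proves this by subtracting two normal equations, a standard device in recursive least squares (for that subject, see Plackett, 1950; Albert, 1972). The operator $V_{m+1}'^{\dagger}$ is never computed.

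## 6 Conclusion

When $\xi=0$, an additional example amounts to an observation of the pure noise $z$, which is uncorrelated with all earlier noise. It is therefore redundant if $z=0$, or if $z$ is also uncorrelated with the later noise. For other continuations it can be effective, and eq.(10) decides the question. The same minimum norm formulation gave the bias and variance theorem for zero-mean noise and the update formula for positive definite diagonal noise correlation.

# Appendices

## A Proof of Theorem 1

We use two lemmas, both proved in Appendix D.

**Lemma 1** *We have $E(\bar z\,n^{(m)})=-A_m\xi$ and $\alpha=\|\xi\|^2+E|z|^2$.*

**Lemma 2** *Let a finite set of examples have sampling operator $A$, noise vector $n$, and learning result $Pf+e$ as in eq.(5). Add an example with sampling function $A^*c$ and noise $\nu$, and put $w=\nu-\langle n,c\rangle$. Then $P$ is unchanged. If $E(\bar we)=0$, the noise component is unchanged as well. Otherwise it becomes strictly shorter.*

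**(Proof of Theorem 1)** Apply Lemma 2 to the first $m$ examples together with the continuation, adding $(x_{m+1},y_{m+1})$. Since $\xi=0$ means $\psi_{m+1}=A_m^*t$, we may take $c=(t,0,\dots,0)$. Then $w=z$, which gives the criterion (10).

In case (a), Lemma 1 gives $z=0$. In case (b), $z$ is uncorrelated with the first $m$ noises by Lemma 1 and with the later noises by hypothesis, and $e$ is a linear function of these noises. So eq.(10) holds in both cases. ∎

**(Proof of Corollary 1)** Suppose $P_m=I$ and $e_m=0$. For any continuation, applying $X_m$ to the first $m$ outputs and ignoring the rest is admissible and has zero noise component. Thus $e=0$, and eq.(10) holds.

Conversely, suppose eq.(10) holds for every continuation. Fix an input $x$ and continue with the single example $(x,f(x)+z)$. Write a projection learning operator for the first $m$ examples and this one as $(v,a)\mapsto Xv+ah$, with $h\in H$. Then $e=Xn^{(m)}+zh$, and Lemma 1 gives $0=E(\bar ze)=\alpha h$. Hence $h=0$.

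Admissibility now reads $XA_m=P$, where $P$ projects onto $\mathcal R(A_m^*)+\mathbb C K(\cdot,x)$. So $P$ vanishes on $\mathcal N(A_m)$, which forces $P=P_m$. Therefore $K(\cdot,x)\in\mathcal R(A_m^*)$ and $e\in\mathcal E_m$.

Apply Lemma 2 to the first $m$ examples, adding $(x,f(x)+z)$. We may take $c=X_m^*K(\cdot,x)$, so that $w=z-e_m(x)$. Since $e\in\mathcal E_m$ is not shorter than $e_m$, we get $E(\bar we_m)=0$. Evaluating this at $x$ and using Lemma 1 yields $E|e_m(x)|^2=0$.

The input $x$ was arbitrary, and the functions $K(\cdot,x)$ span a dense subspace, so $P_m=I$. Then $A_m$ is injective, and $A_me_m=0$ gives $e_m=0$. ∎

## B Proof of Theorem 2

We have $\mathcal R(A_m^*)\subset\mathcal R(A_{m+1}^*)$, with equality in case (b). This proves both assertions on $J_b$.

(a) Write $X_{m+1}(v,a)=Xv+ah$. Admissibility says that

$$XA_mg+g(x_{m+1})h=P_{m+1}g\qquad(g\in H).\tag{15}$$

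Taking $g=\tilde\psi=(I-P_m)\psi_{m+1}\ne0$ gives $\|\tilde\psi\|^2h=\tilde\psi$, so $P_mh=0$. Applying $P_m$ to eq.(15) then gives $P_mXA_m=P_m$. Hence $P_me_{m+1}=P_mXn^{(m)}$ belongs to $\mathcal E_m$, and

$$E\|e_m\|^2\le E\|P_me_{m+1}\|^2\le E\|e_{m+1}\|^2 .$$

(b) Here $\xi\in\mathcal R(A_m^*)$. Since $A_m^*X_m^*=P_m$, the vector $c=t+X_m^*\xi$ satisfies $A_m^*c=\psi_{m+1}$. The corresponding variable in Lemma 2 is $w=z-\langle e_m,\xi\rangle$. By Lemma 1, $E(\bar ze_m)=-X_mA_m\xi=-\xi$, so

$$\langle E(\bar we_m),\xi\rangle=-\|\xi\|^2-E|\langle e_m,\xi\rangle|^2<0 .$$

Thus $E(\bar we_m)\ne0$, and Lemma 2 gives $J_v<0$. ∎

## C Proof of Theorem 3

Let $k\in\{m,m+1\}$. The operator $V'_k=A_k^*Q_k^{-1}A_k$ is non-negative, has null space $\mathcal N(A_k)$, and is invertible on $\mathcal R(A_k^*)$. Hence $X=V_k'^\dagger A_k^*Q_k^{-1}$ is admissible. Whenever $DA_k=0$, we have

$$E\langle Xn^{(k)},Dn^{(k)}\rangle=\operatorname{tr}(XQ_kD^*)=\operatorname{tr}\bigl(V_k'^\dagger(DA_k)^*\bigr)=0 .$$

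By (P), $X$ is a projection learning operator, and it is the only one because $Q_k$ is invertible. Consequently $f_k\in\mathcal R(A_k^*)$ and

$$V'_kf_k=\sum_{i=1}^k y_i\psi_i/\sigma_i .\tag{16}$$

Write $\psi=\psi_{m+1}$. Since $V'_{m+1}g=V'_mg+\langle g,\psi\rangle\psi/\sigma$, subtracting the two instances of eq.(16) gives

$$V'_{m+1}(f_{m+1}-f_m)=\bigl(y_{m+1}-f_m(x_{m+1})\bigr)\psi/\sigma .$$

Both $f_{m+1}-f_m$ and $\zeta$ lie in $\mathcal R(A_{m+1}^*)$, where $V'_{m+1}$ is injective. It therefore suffices to check that $V'_{m+1}\zeta=\psi/\sigma$.

In the first case of eq.(14), $V'_m\zeta=0$ and $\langle\zeta,\psi\rangle=1$, which gives the claim. In the second case, put $\kappa=\langle V_m'^\dagger\psi,\psi\rangle\ge0$. Then

$$V'_{m+1}\zeta=\frac{\psi+\kappa\psi/\sigma}{\sigma+\kappa}=\frac{\psi}{\sigma}.\qquad∎$$

## D Proofs of lemmas

**(Proof of Lemma 1)** Consider the vectors $u_i=(\psi_i,\bar n_i)$ in $H\oplus L^2$, where $L^2$ is the space of square-integrable scalar random variables. Their inner products are

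$$\langle u_j,u_i\rangle=\psi_j(x_i)+E(n_i\bar n_j).$$

For $i\le m$, this equals $(U_m)_{ij}$ if $j\le m$, and $s_i$ if $j=m+1$. Thus $U_mc=s$ is the normal equation for projecting $u_{m+1}$ onto the span of $u_1,\dots,u_m$. It is solvable, so $t=U_m^\dagger s$ solves it. The residual of the projection is

$$u_{m+1}-\sum_{j=1}^m t_ju_j=(\xi,\bar z).$$

Its orthogonality to $u_i$ for $i\le m$ reads $\xi(x_i)+E(\bar zn_i)=0$, which is the first identity. Its squared norm is $\|u_{m+1}\|^2-\langle t,s\rangle=\alpha$, which is the second. ∎

**(Proof of Lemma 2)** The new sampling function lies in $\mathcal R(A^*)$, so $P$ is unchanged. The new sampling operator is $\hat Ag=(Ag,\langle Ag,c\rangle)$. Every linear operator on the enlarged data can be written as

$$\hat X(v,a)=Xv+\bigl(a-\langle v,c\rangle\bigr)h,\qquad h\in H .$$

Then $\hat X\hat A=XA$, so $\hat X$ is admissible exactly when $X$ is, whatever $h$ may be. Its noise component is $Xn+wh$. Hence the added example enlarges the affine space $\mathcal E$ of eq.(4) to

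$$\mathcal E+\{wh:h\in H\}.$$

By (P), $e$ is already orthogonal to $\mathcal E-e$. It therefore remains shortest exactly when $E\langle e,wh\rangle=\langle E(\bar we),h\rangle$ vanishes for all $h$, that is, when $E(\bar we)=0$. Otherwise the new shortest element is strictly shorter than $e$. ∎
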